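# Prediction of a Stationary Spatial Process from Few Sites of a Systematic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process with a spectral density is observed without noise on a regular grid of mesh $1/m$ in $[0,1]^d$, $d\ge2$. We ask how many observations must enter each linear prediction for the integrated mean squared error to be $O(m^{-4q})$ as $m\to\infty$. Tensor product interpolation uses $(2q)^d$ of them. For a sufficiently smooth process we show that $8q^2-2q$ are enough in every dimension. For any nonzero process, more than $(q-1)^2$ are necessary when $d\ge8q$, and at least $c_dq^{2-2/(d+1)}$ in each fixed dimension. When $q=1$, $d\ge4$ and the process has three quadratic mean derivatives, the exact number is four. A count independent of $d$ exists once the spectral density has a finite moment of some given order above $4q$. A moment of order $4q$ is not enough.

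*Key words:* spatial process, local kriging, systematic sampling, lattice points, rate of convergence.

## 1 Introduction and Results

When a spatial process has been observed at many sites, the prediction at a point is usually computed from a small part of the data. The number of observations retained then governs the cost of each prediction. We study the smallest number that is compatible with a given rate of convergence.

Let $X(t)$ be a centered weakly stationary process on $\mathbb R^d$, $d\ge2$, with a spectral density $\phi$ of positive integral. It is observed on the grid $G_m=\{0,1/m,\dots,1\}^d$. We measure its regularity by the condition

$$(A_\nu)\qquad \int_{\mathbb R^d}|\omega|^{2\nu}\phi(\omega)\,d\omega<\infty .$$

The smallest error attainable at $t$ from $k$ observations, and its integral, are

$$\sigma_k^2(t)=\min_{x_1,\dots,x_k\in G_m}\ \min_{c\in\mathbb R^k}E\Big(X(t)-\sum_{j=1}^kc_jX(x_j)\Big)^2,\qquad IMSE_k=\int_{[0,1]^d}\sigma_k^2(t)\,dt .$$

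Both the sites and the weights may depend on $t$, $m$ and $\phi$.

Let $q$ be a positive integer. Under $(A_{2q})$, Benhenni (2003) obtained the rate $m^{-4q}$ by applying Newton's formula along each axis, which takes $(2q)^d$ observations. He also raised the question of how dimension and regularity interact. For second order accuracy, Weiser and Zarantonello (1988) reduced $2^d$ to $d+1$ by interpolating on simplices. In general, interpolation of total degree $2q-1$ takes $\binom{2q-1+d}{d}$ observations.

This last count is the natural limit for local rules. Davydov and Schaback (2019) showed that a fixed configuration of nodes, shrunk with the mesh, cannot converge faster than its order of polynomial exactness allows. With fewer grid points, some rational polynomial of degree at most $2q-1$ vanishes at all the nodes, and it does not vanish at a generic target.

On the other hand, Stein, Chi and Welty (2004) and Gramacy and Apley (2015) found that some distant sites are worth including. In one nearly noiseless experiment on a grid, Gramacy and Haaland (2016) saw the first greedily selected sites line up along an arc. We show that sites many mesh widths away change the count itself, which becomes bounded in $d$. We know of no earlier bound of this kind.

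We describe all predictors for large $m$ and $t\in[0,1/2]^d$. The rest of the cube is obtained by reflection.

For $q=1$, let $T=\lceil\sqrt m\,\rceil$ and $x_0=\lfloor mt\rfloor/m$. Expanding each coordinate in base $T$ gives

$$m(t-x_0)=\frac{v_1}{T}+\frac{v_2}{T^2}+O(T^{-2}),\qquad v_1,v_2\in\{0,\dots,T-1\}^d .$$

With $w_i=v_i/m$, the predictor is

$$\hat X(t)=X(x_0)+\frac{-3X(x_0)+4X(x_0+w_1)-X(x_0+2w_1)}{2T}+\frac{X(x_0+w_2)-X(x_0)}{T^2}.\tag{1}$$

**Theorem 1.** (i) Under $(A_3)$, the predictor (1) has mean squared error $O(m^{-4})$ uniformly in $t$. Hence $IMSE_4=O(m^{-4})$.

(ii) If $d\ge4$, then for every $\phi$ we have $m^4\,IMSE_3\to\infty$ as $m\to\infty$.

For higher rates we interpolate in one variable, along a curve. Fix $n\ge2$ and put

$$k=n(n+1)/2,\qquad T=\lceil m^{1/n}\rceil,\qquad \tau=T(e^{1/T}-1).$$

In Section 2 we construct an explicit polynomial curve $\gamma$ of degree at most $n-1$ such that $\gamma(2),\dots,\gamma(k+1)$ belong to $G_m$ and $\gamma(\tau)=t+O(T^{-k})$. The predictor is

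$$\hat X(t)=\sum_{j=2}^{k+1}\Big(\prod_{2\le i\le k+1,\ i\ne j}\frac{\tau-i}{j-i}\Big)X(\gamma(j)).\tag{2}$$

Its weights are bounded in $m$ and do not depend on $t$, $d$ or $\phi$. Its sites do not depend on $\phi$.

**Theorem 2.** Let $k=n(n+1)/2$ with $n\ge2$. Under $(A_k)$, the predictor (2) has mean squared error $O(m^{-(n+1)})$ uniformly in $t$. In particular, $n=4q-1$ gives

$$IMSE_k=O(m^{-4q})\qquad\text{with }k=8q^2-2q .$$

**Example.** Take a Gaussian covariance function in dimension $d=10$, and the rate $m^{-8}$. The tensor product predictor uses $1{,}048{,}576$ observations and total degree interpolation uses $286$. The predictor (2) uses $28$.

The next theorem shows that in high dimension the exponent in Theorem 2 has the right order $\sqrt k$. It requires no regularity, and it applies to the best choice of sites and weights when $\phi$ is known.

**Theorem 3.** For every $\phi$ and $k\ge1$, we have $m^{2p}\,IMSE_k\to\infty$ as $m\to\infty$ in each of the following cases:

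(i) $d>4\sqrt k$ and $p>\dfrac{d}{d-4\sqrt k}\,(\sqrt k+1)$;

(ii) $d\ge2$ and $p>2d^3\,k^{(d+1)/(2d)}$.

Theorems 1(i) and 2 assume more regularity than $(A_{2q})$. For a count independent of $d$, some excess is necessary and any excess is sufficient.

**Theorem 4.** (i) Suppose $(A_\nu)$ holds with $\nu>2q$, and let $N=\lceil\nu(2q-1)/(\nu-2q)\rceil$. Then $IMSE_k=O(m^{-4q})$ for $k=\binom{N+\lceil\nu\rceil-1}{N}$, in every dimension.

(ii) Under $(A_{2q})$, $IMSE_k=O(m^{-4q})$ for $k=\binom{2q-1+d}{d}$. There is a spectral density satisfying $(A_{2q})$ for which this bound fails for every smaller $k$.

A Matérn process of smoothness $\nu_0$ satisfies $(A_\nu)$ exactly when $\nu<\nu_0$. Part (i) therefore covers every Matérn process that satisfies $(A_{2q})$.

**Corollary.** Suppose $(A_\nu)$ holds for all $\nu$, and let $K$ be the least $k$ with $IMSE_k=O(m^{-4q})$. Then

$$(q/d^3)^{2-2/(d+1)}\le K\le 8q^2-2q .$$

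Moreover, $K>(q-1)^2$ if $d\ge8q$, and $K\ge(2q-1)^2$ if $d\ge64q^3$. If $q=1$ and $d\ge4$, then $K=4$.

Thus in high dimension $K$ is determined up to a factor that tends to $2$ as $q$ grows. We do not know the sharp constant, nor whether $K$ has order $q^2$ for fixed $d$. All our statements are asymptotic in $m$, and the implied constants depend on $d$. The whole grid must be available, since different points $t$ use different sites.

Several ideas in the proofs come from other fields. Interpolation along a curve through the target is used to correct polynomials over finite fields, see Gemmell and Sudan (1992). Lemma 2 is a classical fact on Hermite–Padé approximation of exponentials, see Mahler (1968). The use of integer determinants in Lemma 3 follows Bombieri and Pila (1989), and the count in Lemma 4 is a crude form of that of Schmidt (1968).

## 2 Proofs

We write $a\lesssim b$ when $a\le Cb$, with $C$ independent of $m$, $t$, $\omega$ and the sites. Throughout, $m$ is large. A statement holds for *most* $t$ if the set of $t\in[0,1]^d$ where it fails has measure tending to zero. The spectral representation gives

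$$E\Big(X(t)-\sum_jc_jX(x_j)\Big)^2=\int\Big|e^{i\omega't}-\sum_jc_je^{i\omega'x_j}\Big|^2\phi(\omega)\,d\omega .\tag{3}$$

To obtain the rate $m^{-2p}$ under $(A_\nu)$, it is therefore enough to bound the modulus in (3) by $C(1+|\omega|)^\nu m^{-p}$.

### Proof of theorem 1

**(i)** Let $f(x)=e^{i\omega'x}$. We have $|w_i|\lesssim1/T$ and $t-x_0=w_1/T+w_2/T^2+O(T^{-4})$. By Taylor's formula, the two fractions in (1), evaluated for $f$, equal

$$T^{-1}w_1'\nabla f(x_0)+O(|\omega|^3T^{-4})\qquad\text{and}\qquad T^{-2}w_2'\nabla f(x_0)+O(|\omega|^2T^{-4}).$$

Also $f(t)=f(x_0)+(t-x_0)'\nabla f(x_0)+O(|\omega|^2m^{-2})$. The total error is $O((1+|\omega|)^3m^{-2})$.

**(ii)** We first set up tools for general $k$, which will also serve for Theorem 3. Let $B=2^{k+1}$. For a real polynomial $P=\sum p_\alpha x^\alpha$, put $\|P\|=\sum|p_\alpha|B^{|\alpha|}$. For a finite set $S\subset[0,1]^d$, define

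$$\delta(t,S)=\sup\{|P(t)|/\|P\|:\ P\ne0,\ P=0\text{ on }S\}.$$

We have $\delta(t,\emptyset)=1$. Since the norm is submultiplicative,

$$\delta(t,S\cup S')\ge\delta(t,S)\,\delta(t,S').\tag{4}$$

For nonempty $S$, taking $P$ affine with unit gradient gives

$$\delta(t,S)\gtrsim\operatorname{dist}(t,\operatorname{aff}S).\tag{5}$$

We also need a remark on simplices. *If all heights of a simplex with $s+1$ vertices are at least $h$, then every point is at distance at least $h/(s+1)$ from the affine hull of some facet.* Indeed, the projection of the point on the affine hull of the simplex has a barycentric coordinate of at least $1/(s+1)$.

**Lemma 1.** For $t\in[0,1]^d$, we have $\sigma_k(t)\gtrsim\min\{\delta(t,S):S\subset G_m,\ |S|\le k\}$.

*Proof.* Let $\mu$ be any real linear combination of evaluations at $k+1$ points of the cube. Put $M(\mu)=\max|\mu(x^\alpha)|$, the maximum being over $\alpha\in\{0,\dots,k\}^d$.

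The $l$th coordinates of the points are the roots of a monic polynomial of degree $k+1$ whose coefficients have $\ell^1$ norm at most $B$. By induction on $a$, the remainder of $(x^l)^a$ modulo this polynomial has $\ell^1$ norm at most $B^a$. Hence $|\mu(x^\alpha)|\le B^{|\alpha|}M(\mu)$ for all $\alpha$, and so $|\mu(P)|\le\|P\|M(\mu)$ for all $P$.

We claim that $\int|\mu(e^{i\omega'x})|^2\phi(\omega)\,d\omega\gtrsim M(\mu)^2$, uniformly in $\mu$. Otherwise there is a sequence $\mu_r$ with $M(\mu_r)=1$ along which the integral tends to zero. Along a subsequence, each moment $\mu_r(x^\alpha)$ converges to a number $a_\alpha$. These numbers are not all zero, and $|a_\alpha|\le B^{|\alpha|}$. Then $\mu_r(e^{i\omega'x})$ converges pointwise to the nonzero entire function $\sum a_\alpha(i\omega)^\alpha/\alpha!$. By Fatou's lemma, this function vanishes almost everywhere on $\{\phi>0\}$. That is impossible, since the real zeros of a nonzero entire function form a null set.

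Finally take $\mu(f)=f(t)-\sum c_jf(x_j)$. If $P$ vanishes at the $x_j$, then $\mu(P)=P(t)$, and the lemma follows from (3). ∎

Now let $k=3$ and $d\ge4$, and fix a small $\eta>0$.

*One site.* Summing the volumes of balls shows that, for most $t$,

$$|t-x|\ge m^{-1-\eta}\quad\text{for all }x\in G_m.\tag{6}$$

*Two sites.* We show that, for most $t$,

$$\delta(t,S)\ge m^{-8/5}\quad\text{for all }S\subset G_m\text{ with }|S|\le2.\tag{7}$$

Suppose (6) holds and (7) fails. Then $S$ consists of two points $x\ne y$, and we may assume that $x$ is the nearer to $t$. Put $\ell=|x-y|$, so that $|t-y|\ge\ell/2$. By (4) and (5), $|t-x|\,\ell\lesssim m^{-8/5}$. Then (6) gives $\ell\lesssim\ell_0=m^{\eta-3/5}$.

The point $t$ is within $O(m^{-8/5}/\ell)$ of $x$, and by (5) it is within $O(m^{-8/5})$ of the line through $x$ and $y$. For a given pair, it thus lies in a set of measure $O(m^{-8d/5}/\ell)$. The sum over all pairs is

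$$O\big(m^{2d}\ell_0^{d-1}m^{-8d/5}\big)=O\big(m^{(3-d)/5+\eta(d-1)}\big),$$

which tends to zero for small $\eta$.

*Three sites.* Put $\varepsilon=m^{\eta-2}$. Suppose that $t$ satisfies (6) and (7), and that $\delta(t,S)\le\varepsilon$ for some $S\subset G_m$ with $|S|\le3$. By (7), $S$ has three points.

Label them so that $b=|x_3-x_1|$ is the longest side of the triangle and $\ell=|x_2-x_1|$ is the shortest. Choose orthonormal coordinates $(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which

$$x_1=0,\qquad x_2=(a,h,0),\qquad x_3=(b,0,0),\qquad h\ge0 .$$

Then $0\le a\le b/2$ and $\ell\le a+h$, and $h$ is the smallest height. From (4) and (5) we obtain four facts.

(a) The coordinate $z$ of $t$ satisfies $|z|\lesssim\varepsilon$.

(b) One of $x_1,x_3$ is at distance at least $b/2$ from $t$. The other two points therefore form a pair $S'$ with $b\,\delta(t,S')\lesssim\varepsilon$. Hence $t$ is within $O(\varepsilon/b)$ of the line through $S'$, and (7) gives $b\lesssim m^{\eta-2/5}$.

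(c) By the remark on simplices, $h|t-x_j|\lesssim\varepsilon$ for some $j$. Then (6) gives $h\lesssim m^{2\eta-1}$.

(d) We have $\prod_j|t-x_j|\lesssim\varepsilon$, and the product of any two sides is at least $\ell b/2$. So the nearest vertex is within $O(\varepsilon/(\ell b))$ of $t$. Combined with (c), this shows that it is within $O(\varepsilon/(h+\ell b))$ of $t$.

We claim that, for a given triangle, these conditions and $\delta(t,S)\le\varepsilon$ confine the coordinates $(u,w)$ of $t$ to a set of area $O(\varepsilon^2/(\ell b))$.

If $h\ge a$, then $h\ge\ell/2$. By (b) and (d), $(u,w)$ lies in one of three strips of width $O(\varepsilon/b)$ and in one of three discs of radius $O(\varepsilon/\ell)$. This gives the claim.

If $h<a$, then $a\ge\ell/2$. The polynomial $P=hu(b-u)-a(b-a)w$ vanishes on $S$, and $\|P\|\lesssim h+\ell b$. For each $u$, the inequality $|P(t)|\le\varepsilon\|P\|$ confines $w$ to an interval of length $O(\varepsilon(h+\ell b)/(\ell b))$. By (d), $u$ lies in one of three intervals of length $O(\varepsilon/(h+\ell b))$. This gives the claim again.

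By (a), each triangle therefore accounts for a set of $t$ of measure $O(\varepsilon^d/(\ell b))$.

Now restrict $b$ and $\ell$ to dyadic intervals. There are $O(m^d)$ choices of $x_1$ and $O((mb)^d)$ choices of $x_3$. By (c), $x_2$ lies in a cylinder of length $O(\ell)$ and radius $O(m^{2\eta-1})$, which leaves $O(m^{1+2\eta(d-1)}\ell)$ choices. There are $O(\log^2m)$ pairs of dyadic intervals. Using the bound on $b$ from (b), the total measure is

$$O\big(m^{\,1-2(d-1)/5+O(\eta)}\log^2m\big).$$

This tends to zero when $d\ge4$ and $\eta$ is small. By Lemma 1, $\sigma_3(t)\gtrsim m^{\eta-2}$ for most $t$, which proves (ii). ∎

### Proof of theorem 2

**Lemma 2.** There are polynomials $R_0,\dots,R_{k-1}$ in two variables, with rational coefficients and total degree at most $n-1$, such that

$$R_j(z,e^z-1)=z^j+O(z^k)\qquad\text{as }z\to0 .$$

*Proof.* The polynomials of total degree at most $n-1$ form a space of dimension $k$. The substitution $R\mapsto R(z,e^z-1)$ maps this space bijectively onto the span of the functions $z^ae^{bz}$ with $a+b\le n-1$. That span is the solution space of

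$$\prod_{b=0}^{n-1}\Big(\frac{d}{dz}-b\Big)^{n-b}f=0 ,$$

an equation of order $k$. A solution is determined by its first $k$ Taylor coefficients at $0$. So the map from $R$ to these coefficients is invertible. Its matrix is rational, and hence so is the inverse. ∎

Let $D$ be a common denominator of the coefficients of the $R_j$. Put $\lambda=DT^n/m$, so that $1\le\lambda\le2^nD$. For integers $b_0,\dots,b_{k-1}$ of absolute value less than $T$, define

$$g_b(s)=\lambda\sum_{j=0}^{k-1}\frac{b_j}{T}\,R_j\Big(\frac1T,\frac sT\Big).$$

This polynomial has three properties.

- The polynomial $mg_b(s)=\sum_jb_j\,DT^{n-1}R_j(1/T,s/T)$ has integer coefficients.
- As a polynomial in $s/T$, $g_b$ has coefficients bounded in terms of $n$. In particular $|g_b'|\le A/T$ on $[0,k+1]$, for a positive integer $A$ depending only on $n$.
- Since $\tau/T=e^{1/T}-1$, Lemma 2 gives $g_b(\tau)=\lambda\sum_jb_jT^{-j-1}+O(T^{-k})$.

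To keep the sites inside the cube, we add a drift $h=3A\lfloor m/T\rfloor/m$. For large $m$ we have $2A/T\le h\le3A/T$ and $1<\tau<3/2$.

For each coordinate $l$, the number $y=(t^l-h\tau)/\lambda$ lies in $(-1,1)$. Let $b_0,\dots,b_{k-1}$ be the first $k$ digits of $|y|$ in base $T$, each taken with the sign of $y$. Set

$$\gamma^l(s)=hs+g_b(s).$$

Then $\gamma(\tau)=t+O(T^{-k})$, and $m\gamma(j)\in\mathbb Z^d$ for every integer $j$.

On $[0,k+1]$, the derivative of $\gamma^l$ lies between $A/T$ and $4A/T$. For $2\le j\le k+1$ it follows that

$$t^l+\frac{A}{2T}-O(T^{-k})\le\gamma^l(j)\le t^l+O(1/T).$$

Since $k\ge3$ and $0\le t^l\le1/2$, we conclude that $\gamma(j)\in G_m$.

Let $f(s)=\exp(i\omega'\gamma(s))$. Because $\gamma$ is a polynomial in $s/T$ with bounded coefficients,

$$|f^{(k)}(s)|\lesssim(1+|\omega|)^kT^{-k}\qquad\text{on }[0,k+1].$$

The weights in (2) are those of Lagrange interpolation at the nodes $2,\dots,k+1$, evaluated at $\tau$. By the remainder formula, applied to the real and imaginary parts, they recover $f(\tau)$ with error $O((1+|\omega|)^kT^{-k})$. Moreover $|e^{i\omega't}-f(\tau)|\lesssim|\omega|T^{-k}$. Since $T^{-k}\le m^{-(n+1)/2}$, the theorem follows from (3). ∎

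### Proof of theorem 3

By Lemma 1, we must find a polynomial that vanishes on the sites and is not too small at $t$. We build it as a product, removing one group of sites at a time.

For $\ell\ge1$, let $v(x)$ be the vector of all monomials of degrees $1,\dots,\ell$. Thus $v(x)=x$ when $\ell=1$. As in (5),

$$\delta(t,S)\gtrsim\operatorname{dist}\big(v(t),\operatorname{aff}v(S)\big).\tag{8}$$

For a nonempty $S\subset G_m$, let $\rho$ be the dimension of $\operatorname{aff}v(S)$. For $1\le s\le\rho$, let $V_s$ be the largest volume of a parallelepiped with edges $v(x_1)-v(x_0),\dots,v(x_s)-v(x_0)$, where the $x_i$ belong to $S$. Put $V_0=1$.

**Lemma 3.** Let $R\ge1$ be an integer and $\kappa=2\ell/(R+1)$. For every $t\in[0,1]^d$ and every nonempty $S\subset G_m$ with $|S|\le k$, at least one of the following holds:

(I) some nonempty $S'\subset S$ satisfies $\delta(t,S')\gtrsim m^{-\kappa|S'|}$;

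(II) $\rho<R$ and $V_\rho\le m^{-\kappa\rho(\rho+1)/2}$.

*Proof.* Suppose $V_s/V_{s-1}\ge m^{-\kappa s}$ for some $1\le s\le\rho$. Every height of a simplex realizing $V_s$ is at least $V_s/V_{s-1}$. The remark on simplices and (8) then give (I), with $S'$ the $s$ sites of one facet.

Otherwise $V_s<m^{-\kappa s(s+1)/2}$ for all $1\le s\le\rho$. The vectors $m^\ell v(x)$, $x\in G_m$, have integer entries. Their Gram determinants are therefore integers, and $V_s\ge m^{-\ell s}$. The two bounds are incompatible for $s=R$. Hence $\rho<R$ and (II) holds. ∎

**Lemma 4.** Fix $\eta>0$. For most $t$, the following holds for all $0\le r<d$ and all affinely independent $x_0,\dots,x_r\in G_m$:

$$\operatorname{dist}\big(t,\operatorname{aff}\{x_0,\dots,x_r\}\big)\ge m^{-\eta}\,(m^{r+1}V)^{-d/(d-r)}.$$

Here $V$ is the volume of the parallelepiped with edges $x_i-x_0$, and $V=1$ if $r=0$.

*Proof.* The vectors $m(x_i-x_0)$ generate a sublattice of $\mathbb Z^d$ with determinant $m^rV\ge1$. Consider the configurations with $H\le m^rV<2H$, where $H$ is one of $O(\log m)$ powers of two.

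By Hermite's inequality (Cassels, 1959), a lattice of rank $r$ has a basis whose product of lengths is at most $C_r$ times its determinant. Splitting each length into dyadic ranges shows that there are $O(H^d\log^rm)$ such bases. Allowing for the choice of $x_0$, there are $O((mH)^d\log^rm)$ affine hulls.

The neighborhood of radius $m^{-\eta}(mH)^{-d/(d-r)}$ of each hull meets the cube in measure $O(m^{-\eta}(mH)^{-d})$. Summing over the hulls, $H$ and $r$ gives $O(m^{-\eta}\log^dm)$. ∎

**(i)** Take $\ell=1$ and $\theta=d/(d-4\sqrt k)$, and let $t$ be as in Lemma 4. We prove by induction on $j=|S|\le k$ that

$$\delta(t,S)\gtrsim m^{-\eta-\theta(\sqrt j+1)}.\tag{9}$$

The case $j=0$ is clear. For $j\ge1$, put $n=\lceil2\sqrt j\,\rceil$ and apply Lemma 3 with $R=2n-1$, so that $\kappa=1/n$.

In case (I), let $s=|S'|$. We have

$$\frac sn\le\frac{s}{2\sqrt j}\le\theta\big(\sqrt j-\sqrt{j-s}\,\big).$$

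So (9) follows from (4) and the induction hypothesis for $S\setminus S'$.

In case (II), $\rho\le2n-2<4\sqrt k$. Hence $\rho<d$ and $d/(d-\rho)\le\theta$. Furthermore

$$1\le m^{\rho+1}V_\rho\le m^{\sum_{i=0}^{\rho}(1-i/n)}\le m^{(n+1)/2}\le m^{\sqrt j+1}.$$

Lemma 4 and (5) now give (9).

Since $\eta$ is arbitrary, Lemma 1 yields (i).

**(ii)** Let $\ell\ge1$ and $L=\binom{\ell+d}{d}$. For each set of at most $L-1$ grid points, choose a nonzero polynomial of degree at most $\ell$ that vanishes on it. This gives $O(m^{d(L-1)})$ polynomials.

The inequality of Brudnyi and Ganzburg (1973) states that, for $P$ of degree at most $\ell$ and a set $E\subset[0,1]^d$ of measure $|E|>0$,

$$\sup_{[0,1]^d}|P|\le(4d/|E|)^\ell\sup_E|P| .$$

All norms on these polynomials are equivalent, so the set $\{t\in[0,1]^d:|P(t)|\le\varepsilon\|P\|\}$ has measure $O(\varepsilon^{1/\ell})$. It follows that, for most $t$, every chosen polynomial satisfies $|P(t)|\ge m^{-\ell dL}\|P\|$. Fix such a $t$.

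Apply Lemma 3 with $R=L-1$, so that $\kappa=2\ell/L$. In case (II), $\operatorname{aff}v(S)$ is spanned by the images of at most $L-1$ sites. The polynomial chosen for these sites is an affine function of $v$, so it vanishes on all of $S$. Thus $\delta(t,S)\ge m^{-\ell dL}$. In case (I), we remove $S'$ and use (4). By induction, for $|S|\le k$,

$$\delta(t,S)\gtrsim m^{-2\ell k/L-\ell dL}.$$

Now let $\ell$ be the least positive integer with $L\ge\sqrt k$. Then

$$(\ell/d)^d\le\binom{\ell-1+d}{d}\le\sqrt k ,$$

so that $\ell\le dk^{1/(2d)}$ and $L\le(d+1)\sqrt k$. Consequently

$$2\ell k/L+\ell dL\le d(d^2+d+2)\,k^{(d+1)/(2d)}\le2d^3k^{(d+1)/(2d)} .$$

Lemma 1 yields (ii). ∎

### Proof of theorem 4

**(i)** Let $\ell=\lceil\nu\rceil$, $T=\lceil m^{(2q-1)/N}\rceil$ and $x_0=\lfloor mt\rfloor/m$. The choice of $N$ gives

$$T^{-N}/m\le m^{-2q},\qquad (T/m)^\nu\lesssim m^{-2q}.$$

Expand $m(t-x_0)=\sum_{r=1}^NT^{-r}v_r+O(T^{-N})$ with $v_r\in\{0,\dots,T-1\}^d$. For $y\in\mathbb R^N$, put

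$$x(y)=x_0+\frac1m\sum_{r=1}^Ny_rv_r,\qquad g(y)=e^{i\omega'x(y)} .$$

Interpolate $g$ by a polynomial of total degree at most $\ell-1$, at the nonnegative integer vectors $y$ with $\sum y_r\le\ell-1$. There are $\binom{N+\ell-1}{N}$ such nodes, and the corresponding sites $x(y)$ belong to $G_m$. Evaluate the interpolant at $y^*=(T^{-1},\dots,T^{-N})$.

The weights are bounded and the rule is exact in degree $\ell-1$. By Taylor's formula, its error is at most

$$C\min\{1,(|\omega|T/m)^\ell\}\le C(|\omega|T/m)^\nu .$$

Also $|e^{i\omega't}-g(y^*)|\lesssim|\omega|T^{-N}/m$. Part (i) follows from (3).

**(ii)** The first assertion is classical. It follows from the argument above with $N=d$, $\ell=2q$, the unit vectors as $v_r$, and $y^*=m(t-x_0)$.

For the second assertion, let $p=2q$ and $k=\binom{p-1+d}{d}-1$. Consider the densities

$$\psi_m(\omega)=m^{-1}|\omega|^{1-d-2p}\,\mathbf 1\{1\le|\omega|\le m\}.$$

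Their integrals and their moments of order $2p$ are bounded in $m$. Define

$$F_m(u)=\inf_{y_1,\dots,y_k\in\mathbb Z^d,\ c\in\mathbb R^k}\ \int_{1/m\le|\xi|\le1}\Big|e^{i\xi'u}-\sum_jc_je^{i\xi'y_j}\Big|^2|\xi|^{1-d-2p}\,d\xi .$$

This function is $\mathbb Z^d$-periodic in $u$ and nondecreasing in $m$. Substituting $u=mt$ and $\xi=\omega/m$ in (3) shows that, for the density $\psi_m$,

$$m^{2p}\,IMSE_k\ge\int_{[0,1]^d}F_m(u)\,du .\tag{10}$$

We claim that $F_m(u)\to\infty$ whenever the coordinates of $u$ are algebraically independent over $\mathbb Q$. This is the case for almost every $u$.

Suppose instead that $F_m(u)<A$ for all $m$, and for each $m$ choose $y_j,c_j$ that make the integral less than $A$. Along a subsequence, each $y_j$ is either constant or tends to infinity.

By the choice of $k$, some nonzero rational polynomial $P$ of degree at most $p-1$ vanishes at the constant sites. By algebraic independence, $P(u)\ne0$. Taking the product over the remaining sites, put

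$$Q_m(x)=\prod_j\Big(1-\frac{(x-u)'(y_j-u)}{|y_j-u|^2}\Big).$$

This polynomial vanishes at those sites, equals $1$ at $u$, and tends to $1$ coefficientwise.

Let $\chi$ be a Schwartz function with $\chi(0)=1$ whose Fourier transform is supported in $1/2\le|\xi|\le1$. For $R\ge1$, set

$$g_m(x)=P(x)\,Q_m(x)\,\chi\big((x-u)/R\big).$$

The Fourier transform of $g_m$ is supported in $1/(2R)\le|\xi|\le1/R$. For $m\ge2R$, Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity give

$$|P(u)|^2=\Big|g_m(u)-\sum_jc_jg_m(y_j)\Big|^2\le C_dA\,R^{1-d-2p}\int|g_m(x)|^2\,dx .$$

As $m\to\infty$, the last integral tends to $\int|P(x)\chi((x-u)/R)|^2dx=O(R^{d+2p-2})$. Hence $|P(u)|^2=O(1/R)$, and letting $R\to\infty$ gives a contradiction. This proves the claim.

By monotone convergence, the right side of (10) tends to infinity. Choose $m_r\uparrow\infty$ such that it exceeds $4^r$ at $m=m_r$, and let

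$$\phi=\sum_{r\ge1}2^{-r}\psi_{m_r}.$$

Then $\phi$ satisfies $(A_{2q})$. Since $\phi\ge2^{-r}\psi_{m_r}$, we have $m^{4q}IMSE_k\ge2^r$ at $m=m_r$. The same holds for all smaller $k$. ∎

### Proof of the corollary

The first display follows from Theorem 2 and from Theorem 3(ii) with $p=2q$.

Next we use Theorem 3(i) with $p=2q$. If $k\le(q-1)^2$ and $d\ge8q$, then $d/(d-4\sqrt k)<2$ and $\sqrt k+1\le q$, so its condition holds.

If $k<(2q-1)^2$, then $2q-1-\sqrt k>1/(4q)$. For $d\ge64q^3$ this gives $d(2q-1-\sqrt k)>8q\sqrt k$, which is again the condition of Theorem 3(i).

The last assertion is Theorem 1. ∎

## References

[1] Benhenni, K. (2003). Reconstruction of a stationary spatial process from a systematic sampling. *IMS Lecture Notes–Monograph Series* 42.

[2] Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.* 59, 337-357.

[3] Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345-356.

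[4] Cassels, J.W.S. (1959). An Introduction to the Geometry of Numbers. Springer, Berlin.

[5] Davydov, O. and Schaback, R. (2019). Optimal stencils in Sobolev spaces. *IMA J. Numer. Anal.* 39, 398-422.

[6] Gemmell, P. and Sudan, M. (1992). Highly resilient correctors for polynomials. *Inform. Process. Lett.* 43, 169-174.

[7] Gramacy, R.B. and Apley, D.W. (2015). Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Statist.* 24, 561-578.

[8] Gramacy, R.B. and Haaland, B. (2016). Speeding up neighborhood search in local Gaussian process prediction. *Technometrics* 58, 294-303.

[9] Mahler, K. (1968). Perfect systems. *Compositio Math.* 19, 95-166.

[10] Schmidt, W.M. (1968). Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. *Duke Math. J.* 35, 327-339.

[11] Stein, M.L., Chi, Z. and Welty, L.J. (2004). Approximating likelihoods for large spatial data sets. *J. Roy. Statist. Soc. B* 66, 275-296.

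[12] Weiser, A. and Zarantonello, S.E. (1988). A note on piecewise linear and multilinear table interpolation in many dimensions. *Math. Comp.* 50, 189-196.
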